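# A long walk in the dark: The price of the horizon in partially observed reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of episodic reinforcement learning depends on the horizon $H$ when the state is hidden. We make no observability, mixing or reachability assumption. Our upper bounds apply when the benchmark policies have bounded memory, or when they are unrestricted and informative observations are sparse. In both cases the values of all policies are, to high accuracy, fixed linear combinations of the values of polylogarithmically many policies. This gives $\epsilon^{-2}$ sample complexity and $\sqrt T$ regret up to polylogarithmic factors, and the regret bound holds even if an adversary changes the dynamics between episodes. We also prove that horizon-free learning, which is possible when the state is observed, becomes impossible when it is hidden. With $S$ states, $A\le S$ actions and at most $SA$ observations, the two bounds meet at $(\ln H)^{\Theta(S^3A)}/\epsilon^2$ episodes.

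## 1 Introduction

In episodic reinforcement learning, an agent interacts with an unknown environment for $H$ steps at a time. Jiang and Agarwal [JA18] asked whether a long horizon makes learning statistically harder once the total reward of an episode is normalized to $[0,1]$. For time-homogeneous tabular Markov decision processes (MDPs), it does not. The dependence on $H$ was first reduced to polylogarithmic [WDYK20] and then removed [LWY21, ZJD22].

For partially observed MDPs (POMDPs), the usual view is that learning is exponentially hard in $H$ [KAL16, JKKL20]. However, the instances behind this view spend new states or new transition matrices on every step. They show that large models are hard to learn. They do not show that a *fixed-size* model becomes harder to learn when it runs for longer, which is what the horizon question asks.

For fixed-size models the gap is wide. Rounding the parameters to a grid and trying the best policy of every grid point takes $(H/\epsilon)^{O(\text{number of parameters})}$ episodes. We know of no better general upper bound, even for an agent that observes only a final reward, and of no lower bound that grows with $H$. The methods developed for MDPs do not transfer, because they count visits to states.

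**Our contributions.** We show that the dependence is polylogarithmic, and we identify the exponent up to an absolute constant.

**Main theorem (informal):** *Consider time-homogeneous POMDPs with $S$ states, $A\le S$ actions and at most $SA$ observations. Suppose either that the benchmark policies have constant memory, or that each episode contains a bounded number of informative observations. For large $H$, finding an $\epsilon$-optimal policy takes $(\ln H)^{\Theta(S^3A)}/\epsilon^2$ episodes in the worst case.*

The formal statements are in Section 3. The sparse case includes unobservable MDPs, or equivalently the search for a word that an unknown probabilistic automaton accepts with nearly maximal probability. The exponent is larger than the number of parameters by a factor of $S$. Each of about $S^2A$ parameters may have to be guessed to precision $(\ln H)^{-\Theta(S)}$ before any useful feedback arrives.

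The lower bound applies to POMDPs in general. Our upper bound does not cover the combination of dense observations and unlimited memory.

**Related work.** Sample complexity polynomial in $H$ is known for POMDPs whose observations reveal enough about the state [JKKL20, LCSJ22], and for latent MDPs with a fixed number of contexts [KMCE24]. Logarithmic dependence is known for latent MDPs whose context is disclosed after each episode [ZWD23]. Without such structure, random trajectories evaluate a whole policy class at a cost exponential in $H$ [KMN99]. When transitions change adversarially between episodes, regret can be exponential in $H$ [TWYS21], again for models whose size grows with $H$.

Our main analytic tool comes from the study of bounded-width branching programs. Such programs cannot detect a bias smaller than $1/\mathrm{polylog}(H)$ in $H$ coin flips [BV10, Ste13], and their Fourier mass at level $j$ is at most $\mathrm{polylog}(H)^j$ [CHRT18]. Lemmas 1 and 2 are versions of these results for relative perturbations of stochastic matrices. We prove them directly, and the passage from first order to all orders follows the strategy of [SVW17, CHRT18]. Once linear structure is established, we use barycentric spanners [AK08] and the linear bandit algorithm of [DHK07].

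The lower bound uses probability amplification by read-once formulas [Val84, OW07, Ama09]. It also borrows the idea of a finite-state verifier that privately chooses what to check [CL89, DS92]. What is new here is the low-dimensional representation of policy values, and the lock that matches its exponent.

## 2 Problem statement

Fix $S,A,O\ge2$ and $H\ge3$. A *model* $\theta=(\mu,P,Z)$ consists of an initial distribution $\mu$ on $S$ states, transition distributions $P(\cdot\mid s,a)$ for $A$ actions, and emission distributions $Z(\cdot\mid s)$ on $O$ observations. It has
$$d:=S+S^2A+SO$$
entries. An episode starts at $s_1\sim\mu$. At step $h\le H$, the agent sees $o_h\sim Z(\cdot\mid s_h)$ and chooses $a_h$, and then $s_{h+1}\sim P(\cdot\mid s_h,a_h)$.

Rewards are part of the observations. A known function $r$ assigns each observation a value in $[0,1]$, and the *return* is $\sum_h r(o_h)$. As in [JA18], a model is *admissible* if the return is at most $1$ almost surely under every policy. We write $V(\pi,\theta)$ for the expected return.

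### 2.1 Benchmarks

**Definition 1.** We consider two choices of a model class $\Theta$ and a policy class $\Pi$.

1. *Memory $m$.* The class $\Theta$ contains all admissible models. A policy in $\Pi$ keeps a memory $z_h\in\{1,\dots,m\}$ with $z_0=1$, and computes $(a_h,z_h)$ as an arbitrary function of $(h,z_{h-1},o_h)$. We set $k:=mS$ and $B:=1$.
2. *$B$-sparse feedback*, for $B\ge1$. One observation, of reward $0$, is called blank. The class $\Theta$ contains the admissible models that almost surely emit at most $B$ non-blank observations per episode under every policy. The class $\Pi$ contains all deterministic history-dependent policies. We set $k:=S+1$.

Randomized policies of either kind are mixtures of deterministic ones, so they would not strengthen the benchmark. Even for $m=1$, the class $\Pi$ has at least $A^H$ members.

A policy is *$\epsilon$-optimal* if its value is at least $\max_{\pi\in\Pi}V(\pi,\theta)-\epsilon$. Let $T^*(\epsilon)$ be the least number of episodes in which some learner finds such a policy with probability at least $2/3$, in the worst case over $r$ and $\theta\in\Theta$.

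In the *adversarial* setting, episode $t$ uses a model $\theta_t\in\Theta$ from an arbitrary sequence fixed in advance. A learner that plays $\pi^{(t)}$ in episode $t$ has regret
$$R_T:=\max_{\pi\in\Pi}\sum_{t=1}^TV(\pi,\theta_t)-\mathbb E\sum_{t=1}^TV(\pi^{(t)},\theta_t).$$

### 2.2 Probe sets and two algorithms

**Definition 2.** A *probe set of accuracy $\xi$* consists of policies $\pi_1,\dots,\pi_D\in\Pi$ and a vector $x_\pi\in[-1,1]^D$ for each $\pi\in\Pi$, such that $x_{\pi_i}$ is the $i$th unit vector and
$$\Big|V(\pi,\theta)-\sum_{i=1}^Dx_\pi(i)V(\pi_i,\theta)\Big|\le\xi\qquad\text{for all }\pi\in\Pi,\ \theta\in\Theta. \tag{1}$$

A probe set does not depend on the unknown model, so it can be chosen before any data arrive.

**Definition 3.** The algorithm **ProbeAndPredict** takes a probe set of accuracy $\epsilon/4$. It plays each $\pi_i$ for $\lceil8D^2\epsilon^{-2}\ln(2D/\delta)\rceil$ episodes and records the vector $\hat y$ of average returns. It outputs a policy that maximizes $\langle x_\pi,\hat y\rangle$.

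**Definition 4** (after [DHK07]). The algorithm **ProbeHedge** takes a probe set of accuracy $1/T$. It divides $[-1,1]^D$ into cubes of side $1/(DT)$, and forms $\Pi'$ by keeping one policy for each cube that contains some $x_\pi$. Let
$$\beta=\sqrt{\frac{\ln(3DT)}{DT}},\qquad \gamma=\beta D^2.$$
If $\gamma>1/2$, it plays arbitrarily. Otherwise it starts from the uniform distribution $w_1$ on $\Pi'$. In episode $t$ it draws $\pi^{(t)}$ from $(1-\gamma)w_t+\gamma\,\mathrm{Unif}\{\pi_1,\dots,\pi_D\}$ and observes the return $Y_t$. With $\Sigma_t$ the mean of $x_\pi x_\pi^\top$ under this distribution, it sets
$$\hat y_t=\Sigma_t^{-1}x_{\pi^{(t)}}Y_t,\qquad w_{t+1}(\pi)\propto w_t(\pi)\,e^{\beta\langle x_\pi,\hat y_t\rangle}.$$

We count episodes only, and make no claim about running time.

## 3 Main results

Put $q:=(k+1)d$ and
$$\bar D(\xi):=\Big(784\,q^2(B+1)\ln\frac{HO}{\xi}\Big)^{q}.$$

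**Theorem 1.** *In either setting of Definition 1, the following hold.*

1. *For every $\xi\in(0,1]$, there is a probe set of accuracy $\xi$ and size at most $\bar D(\xi)$.*
2. *Let $\epsilon,\delta\in(0,1)$ and $\bar D=\bar D(\epsilon/4)$. For every $\theta\in\Theta$, ProbeAndPredict returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using at most $9\bar D^3\epsilon^{-2}\ln(2\bar D/\delta)$ episodes.*
3. *Let $\bar D=\bar D(1/T)$. For every sequence $\theta_1,\dots,\theta_T\in\Theta$, ProbeHedge satisfies*
$$R_T\le6\sqrt{\bar D^3\,T\ln(3\bar DT)}+3.$$

The next theorem shows that a large power of $\ln H$ is unavoidable. It needs only one model for all episodes, and one informative bit per episode.

**Theorem 2.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $A,O\ge2$ and $H\ge H_0(S,A)$, and put*
$$N_0:=(\ln H)^{cS^3\min\{A,S\}}.$$
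*There is a reward function for which the following hold in either setting of Definition 1.*

1. *For every $\epsilon\in(0,1/8]$, finding an $\epsilon$-optimal policy with probability at least $2/3$ on every model requires at least $N_0/(1280\epsilon^2)$ episodes.*
2. *For every learner and every $T$, there is a single model on which $R_T\ge\frac1{80}\min\{T,\sqrt{N_0T}\}$.*

*The learner may play and output arbitrary randomized history-dependent policies.*

When $O\le SA$ and $k=O(S)$, we have $q=O(S^3A)$, and the exponents match.

**Corollary 1.** *Fix $S\ge S_0$, $2\le A\le S$ and $2\le O\le SA$. Consider $B$-sparse feedback for a fixed $B$, or memory bounded by an absolute constant. For all sufficiently large $H$ and all $\epsilon\in[1/H,1/8]$,*
$$T^*(\epsilon)=\frac{(\ln H)^{\Theta(S^3A)}}{\epsilon^2},$$
*where the constants in the exponent are absolute.*

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

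## 4 Proof sketch of Theorems 1 and 2

In both settings, the value of a policy is a sum of polynomially many acceptance probabilities of time-inhomogeneous Markov chains with $k$ states. Change every transition probability of such a chain by a relative amount $\rho$. The usual simulation lemma bounds the effect by $H\rho$. To first order, however, the effect is at most $\rho$ times the expected total variation of the conditional acceptance probability. This is a martingale with at most $k$ values at each time, and we show that its variation is at most $O(\ln H)^{k-1}$.

The bound can be iterated to control every order of the perturbation series. We divide the parameter space into polylogarithmically many cells, on a logarithmic scale. On each cell, every value function is close to a polynomial of logarithmic degree. All value functions therefore lie near one linear space of polylogarithmic dimension, and a well-conditioned basis gives the probes. The higher orders are what yield $\epsilon^{-2}$ and $\sqrt T$. A covering argument alone would put a power $d$ on $1/\epsilon$.

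For the lower bound, we build a lock whose key is a list of $\Theta(S^2A)$ coin biases, stored in the transition probabilities. To test whether the agent knows a bias, the environment secretly either leaves it alone or raises it slightly. The agent's actions spell out a formula of depth $\Theta(S)$. The environment evaluates this formula on flips of the coin, and the result must equal the secret.

An agent that knows the bias can pass even when the increase is $(\ln H)^{-\Theta(S)}$. The environment accepts only monotone formulas, so one formula works for only one bias. Private random audits force the agent to take the test for every coin, and forced repetition makes a partly correct key almost worthless. The learner is left with a search among $(\ln H)^{\Theta(S)\cdot\Theta(S^2A)}$ keys.

## 5 Discussion

**Summary of contributions.** Hiding the state changes the answer to the horizon question. Some dependence on $H$ is unavoidable, and no fixed power of $\ln H$ suffices for all model sizes. With bounded memory or sparse feedback, the dependence is nevertheless polylogarithmic. An exploration plan fixed in advance attains the optimal exponent up to a constant.

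**Future directions.** For one fixed model with dense observations and an unrestricted benchmark, we do not know whether polylogarithmically many episodes suffice. Probe sets cannot decide this, because Proposition 2 in Appendix C shows that part 3 of Theorem 1 fails in that case. We also leave open the exact exponent when $A$ is much larger than $S$, or when $m$ is large.

## Appendix A: Main proofs for the upper bound

Inequalities and absolute values of matrices are entrywise.

### A.1 Martingales with few values move little

**Lemma 1.** *Let $0<\sigma\le1/e$, $\lambda=\ln(1/\sigma)$ and $(n+1)\sigma\le1$. Let $X_0,\dots,X_n$ be a Markov chain with kernels $K_1,\dots,K_n$ and at most $k$ states at each time. Let $V_n$ take values in $[0,1]$, and define $V_{t-1}=K_tV_t$. Then*
$$\sum_{t=1}^n\mathbb E\,|V_t(X_t)-V_{t-1}(X_{t-1})|\le(14\lambda)^{k-1}\big(\mathbb EV_n(X_n)+\sigma\big).$$

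*Proof.* We use induction on $k$. For $k=1$ the left side is zero. Let $k\ge2$ and $\Gamma=(14\lambda)^{k-2}$.

*Step 1: supermartingales on $k-1$ states.* Let $Y$ be a chain of at most $n$ steps, with kernels $Q_t$ and at most $k-1$ states at each time. Let $U_t$ be $[0,1]$-valued functions with $Q_tU_t\le U_{t-1}$. We claim that
$$\sum_t\mathbb E\,|U_t(Y_t)-U_{t-1}(Y_{t-1})|\le1+2\Gamma. \tag{2}$$
Put $c_t=U_t-Q_{t+1}U_{t+1}$, with $c_t=U_t$ at the final time. Then $0\le c_t\le1$ and $\sum_t\mathbb Ec_t(Y_t)\le1$. The increment in (2) equals
$$-c_{t-1}(Y_{t-1})+\sum_{s\ge t}\big(\mathbb E[c_s(Y_s)\mid Y_t]-\mathbb E[c_s(Y_s)\mid Y_{t-1}]\big).$$
Applying the induction hypothesis to each $c_s$ bounds the left side of (2) by $1+\Gamma(1+(n+1)\sigma)$, which proves the claim.

*Step 2: removing the lowest state.* By conditioning, we may assume that time $0$ has a single state. Let $v=\mathbb EV_n(X_n)$, let $p_t$ be the law of $X_t$, and put
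$$W_t=V_t-\min V_t,\qquad \varepsilon_t=\min V_{t-1}-\min V_t.$$
Then $W_0=0$, $\varepsilon_t\ge0$, $\sum_t\varepsilon_t\le v$ and $K_tW_t=W_{t-1}+\varepsilon_t$. Whenever the denominator is positive, define
$$Q_t(i,j)=\frac{K_t(i,j)W_t(j)}{W_{t-1}(i)+\varepsilon_t}.$$
This is a probability distribution on $\{j:W_t(j)>0\}$, a set of at most $k-1$ states. Rows with zero denominator contribute nothing below.

The measures $\nu_t(i)=p_t(i)W_t(i)$ satisfy $\nu_t=(\nu_{t-1}+\varepsilon_tp_{t-1})Q_t$. Hence
$$\nu_t=\sum_{s\le t:\ \varepsilon_s>0}\varepsilon_s\,\mathrm{Law}(Y^{(s)}_t), \tag{3}$$
where $Y^{(s)}$ starts at time $s$ with law $p_{s-1}Q_s$ and moves by the kernels $Q_t$.

On $\{W_t>0\}$, let $U_t=\min\{1,\ln(1/W_t)/(2\lambda)\}$. Since $Q_t(1/W_t)\le1/W_{t-1}$, Jensen's inequality gives $Q_tU_t\le U_{t-1}$. So (2) applies to each $Y^{(s)}$.

*Step 3: bounding the variation.* The increments of $V_t(X_t)$ have mean zero, so the $t$th term in the lemma is twice the mean of the positive part. It equals
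$$2\sum_{i,j}\big(\nu_{t-1}(i)+\varepsilon_tp_{t-1}(i)\big)Q_t(i,j)\Big(1-\frac{W_{t-1}(i)+\varepsilon_t}{W_t(j)}\Big)_+.$$
The part carrying $\varepsilon_tp_{t-1}$ is at most $2\varepsilon_t$. In the part carrying $\nu_{t-1}$, the states with $W_{t-1}(i)<\sigma^2$ contribute at most $2\sigma^2$. For the other states, the last factor is at most
$$\Big(\ln\frac{W_t(j)}{W_{t-1}(i)}\Big)_+\le2\lambda\,|U_t(j)-U_{t-1}(i)|.$$
Summing over $t$ and using (2) and (3), the total is at most
$$2v+2n\sigma^2+4\lambda(1+2\Gamma)v\le14\lambda\Gamma(v+\sigma).\qquad\square$$

### A.2 Controlling every order of a perturbation

**Lemma 2.** *Let $\sigma,\lambda,n$ be as in Lemma 1, and let $\Lambda=2(14\lambda)^{k-1}$. Let $K_t$ and $K_t+E_t$ be $k\times k$ stochastic matrices such that every entry of $K_t$ is at least $\sigma$ and $|E_t|\le\rho K_t$. In the expansion of $\prod_{t=1}^n(K_t+E_t)$, let $C_j(n)$ be the sum of the terms with exactly $j$ factors $E_t$. Then*
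$$|C_j(n)|\le(\Lambda\rho)^jK_1\cdots K_n.$$

*Proof.* Write $K_{a:b}=K_{a+1}\cdots K_b$. We first show that for every $b\le n$,
$$\sum_{t=1}^bK_{0:t-1}\,|E_tK_{t:b}|\le\Lambda\rho\,K_{0:b}. \tag{4}$$
This is trivial for $b=0$. For $b\ge1$, fix an entry $(i,i')$, start the chain at $i$, and let $V_t=K_{t:b}(\cdot,i')$. The rows of $E_t$ sum to zero, so
$$|(E_tV_t)(l)|\le\rho\sum_{l'}K_t(l,l')\,|V_t(l')-V_{t-1}(l)|.$$
By Lemma 1, the $(i,i')$ entry on the left of (4) is at most $\rho(14\lambda)^{k-1}(K_{0:b}(i,i')+\sigma)$. Since $K_{0:b}(i,i')\ge\sigma$, this proves (4).

Grouping terms by their last factor $E_t$ gives
$$C_j(b)=\sum_{t\le b}C_{j-1}(t-1)E_tK_{t:b}.$$
The lemma follows from (4) by induction on $j$, starting from $C_0(b)=K_{0:b}$. $\square$

### A.3 One linear space for all policies

**Definition 5.** A *$k$-state functional* is a function on all models of the form
$$F(\theta)=(K_1(\theta)\cdots K_n(\theta))(1,1),\qquad n\le H+2.$$
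Here each $K_t(\theta)$ is a $k\times k$ stochastic matrix whose entries are polynomials in $\theta$ of degree at most $2$ with nonnegative coefficients.

**Proposition 1.** *Let $\eta\in(0,1)$ and $\ell=\ln(6dk(H+2)/\eta)$. There is a linear space $\mathcal L$ of functions on models, of dimension at most $(14\ell)^{(k+1)d}$, such that every $k$-state functional is uniformly within $\eta$ of a member of $\mathcal L$.*

*Proof.* Let $\tau=\eta/(6(H+2))$, so that $\ell=\ln(dk/\tau)$. Obtain $\tilde\theta$ from $\theta$ by mixing each of its probability vectors with the uniform one, using weight $\tau$ on the latter. The map $\theta\mapsto\tilde\theta$ is affine, and each entry of $\tilde\theta$ lies in $[\tau/d,1]$.

Set $\rho=1/(12(14\ell)^{k-1})$. Put two models in the same *cell* if they have the same value of $\lfloor\rho^{-1}\ln(1/\tilde\theta_i)\rfloor$ for every entry $i$. The number of cells is at most
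$$(1+\ell/\rho)^d\le(14\ell)^{kd}.$$
Let $j_0=\lceil\log_2(2/\eta)\rceil\le2\ell$. Let $\mathcal L$ consist of the functions that are polynomials of degree at most $2j_0$ on each cell. Each cell contributes at most $(2j_0+1)^d\le(14\ell)^d$ dimensions, which gives the stated bound.

Now fix a functional $F$, and put
$$\tilde K_t(\theta)=(1-\tau)K_t(\tilde\theta)+\frac\tau k\mathbf 1\mathbf 1^\top.$$
Since the coefficients are nonnegative, $\tilde K_t(\theta)\ge(1-\tau)^3K_t(\theta)$. Both $\prod_t\tilde K_t(\theta)$ and $\prod_tK_t(\theta)$ are stochastic, so their entries differ by at most $3n\tau\le\eta/2$.

Fix a cell and a model $\theta_0$ in it. For $\theta$ in this cell, the entries of $\tilde K_t(\theta)$ and $\tilde K_t(\theta_0)$ are within a factor $e^{2\rho}$ of each other. Thus $E_t=\tilde K_t(\theta)-\tilde K_t(\theta_0)$ satisfies $|E_t|\le3\rho\tilde K_t(\theta_0)$.

Apply Lemma 2 with $\sigma=\tau/k$. Since $3\rho\Lambda\le1/2$, the entries of $C_j(n)$ are at most $2^{-j}$ in absolute value. Therefore $\sum_{j\le j_0}C_j(n)$ approximates $\prod_t\tilde K_t(\theta)$ within $\eta/2$. Its entries are polynomials in $\theta$ of degree at most $2j_0$. $\square$

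**Lemma 3.** *For every $\pi\in\Pi$, the function $V(\pi,\cdot)$ agrees on $\Theta$ with a sum of at most $(HO)^B$ $k$-state functionals.*

*Proof.* With memory $m$, the pair $(s_h,z_{h-1})$ is a Markov chain on $mS$ states. Writing $a_h(z,o)$ and $z_h(z,o)$ for the choices of $\pi$, its transition probability from $(s,z)$ to $(s',z')$ is
$$\sum_{o:\ z_h(z,o)=z'}Z(o\mid s)\,P(s'\mid s,a_h(z,o)).$$
To obtain $\mathbb E\,r(o_h)$, begin with a matrix whose rows all equal the initial law, and apply $h-1$ transitions. Then move to state $1$ with probability $\sum_oZ(o\mid s)r(o)$, and to state $2$ with probability $\sum_oZ(o\mid s)(1-r(o))$. The value is the sum of these $H$ functionals.

With sparse feedback, at most $(HO)^B$ observation sequences have $B$ or fewer non-blank symbols. Each sequence $o_{1:H}$ determines the actions $a_{1:H}$ of $\pi$. Its probability is the survival probability of the following chain. At step $h$, move from $s$ to $s'$ with probability $Z(o_h\mid s)P(s'\mid s,a_h)$, and to an absorbing extra state with probability $\sum_{o\ne o_h}Z(o\mid s)$. A final constant matrix multiplies the survival probability by $\min\{1,\sum_hr(o_h)\}$. On $\Theta$, the value is the sum of these functionals. $\square$

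### A.4 Putting the pieces together: Proof of Theorem 1

**Part 1.** Let $L=(B+1)\ln(HO/\xi)\ge1$ and $\ell=56q^2L$, so that $(14\ell)^q=\bar D(\xi)$. Let $\eta=6dk(H+2)e^{-\ell}$. We have
$$q\ln(14\ell)\le q\sqrt{14\ell}\le\ell/2,\qquad \ln(24dk)+L\le q+L\le\ell/2.$$
Since $H+2\le2H$ and $H(HO)^B\le\xi e^L$, it follows that
$$2\bar D(\xi)(HO)^B\eta\le\xi. \tag{5}$$
In particular $\eta<1$. By Proposition 1 and Lemma 3, each $V(\pi,\cdot)$ is within $(HO)^B\eta$ on $\Theta$ of some $g_\pi\in\mathcal L$, where $\dim\mathcal L\le\bar D(\xi)$.

If all the $g_\pi$ vanish, take any single probe and $x_\pi=1$. Otherwise let $D$ be the dimension of their span. Choose $g_{\pi_1},\dots,g_{\pi_D}$ to maximize the absolute determinant in some basis of the span. By Cramer's rule, $g_\pi=\sum_ix_\pi(i)g_{\pi_i}$ with $|x_\pi(i)|\le1$. In both cases the error in (1) is at most $(D+1)(HO)^B\eta$, which is at most $\xi$ by (5).

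**Part 2.** Returns lie in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every probe value is estimated within $\epsilon/(4D)$. By (1), every $\langle x_\pi,\hat y\rangle$ is then within $\epsilon/2$ of $V(\pi,\theta)$. The maximizer is therefore $\epsilon$-optimal. The episode count follows from $D\le\bar D$.

**Part 3.** If $\gamma>1/2$, the claimed bound exceeds $T$. Assume $\gamma\le1/2$, and write $\xi=1/T$ and $y_t=(V(\pi_i,\theta_t))_{i\le D}$. Let $\mathbb E_t$ denote expectation given the earlier episodes.

Since $\Sigma_t\succeq(\gamma/D)I$, we have $|x^\top\Sigma_t^{-1}x'|\le D^2/\gamma=1/\beta$ for all $x,x'\in[-1,1]^D$. Together with (1), this gives
$$|\beta\langle x_\pi,\hat y_t\rangle|\le1,\qquad|\mathbb E_t\langle x_\pi,\hat y_t\rangle-\langle x_\pi,y_t\rangle|\le\xi/\beta.$$
Also $\sum_\pi w_t(\pi)x_\pi x_\pi^\top\preceq2\Sigma_t$, so
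$$\mathbb E_t\sum_\pi w_t(\pi)\langle x_\pi,\hat y_t\rangle^2\le2\,\mathbb E_t\big[x_{\pi^{(t)}}^\top\Sigma_t^{-1}x_{\pi^{(t)}}\big]=2D.$$

Apply Fact 1 of Appendix C to the gains $\langle x_\pi,\hat y_t\rangle$, using $|\Pi'|\le(2DT)^D$. Replacing the best policy by its representative in $\Pi'$ changes $\langle x_\pi,y_t\rangle$ by at most $1/T$. Playing the probes costs at most $\gamma$ per episode. Hence
$$R_T\le\frac{D\ln(2DT)}\beta+2\beta DT+\gamma T+2T\Big(\frac\xi\beta+\xi\Big)+1\le\frac{3D\ln(3DT)}\beta+3\beta D^2T+3.$$
Substituting $\beta$ and using $D\le\bar D$ completes the proof. $\square$

## Appendix B: Main proofs for the lower bound

### B.1 Distinguishing two known coins

A NOR gate outputs $1$ exactly when all its inputs are $0$. For a tree of such gates, let $f(p)$ be the probability that it outputs $1$ when its leaves are independent $\mathrm{Ber}(p)$ bits. The next lemma is a form of the constructions in [OW07, Ama09].

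**Lemma 4.** *Let $w\ge4$ be even and $\lambda\ge4$. Suppose that $e^{-\lambda}\le p<p'\le1/2$ and $\ln(p'/p)\ge(\lambda/2)^{3-w}$. There is a NOR tree with all leaves at depth $w$ and fan-in at most $e^{2\lambda}$ such that*
$$f(p)\le2e^{-\lambda/4},\qquad f(p')\ge1-2e^{-\lambda/4}.$$

*Proof.* Let $u(x)=-\ln(1-x)$, and start from $x_0=p$ and $x_0'=p'$. For $j=0,\dots,w-3$, give the next layer fan-in $F_j=\lceil\lambda/u(x_j)\rceil$. Its output probabilities are
$$x_{j+1}=e^{-F_ju(x_j)}\in[e^{-\lambda-1},e^{-\lambda}],\qquad x'_{j+1}=e^{-F_ju(x_j')}.$$
Let $g_j=|\ln(x_j'/x_j)|$. Since $u(x)/x$ is increasing, the ratio $u(x_j')/u(x_j)$ is at least $e^{g_j}$ or at most $e^{-g_j}$. Thus
$$g_{j+1}=F_j\,|u(x'_j)-u(x_j)|\ge\lambda(1-e^{-g_j})\ge\frac\lambda2\min\{g_j,1\}.$$
By induction, $g_j\ge(\lambda/2)^{j+3-w}$ for $j\le w-2$. Each layer reverses the order of the two probabilities, and $w-2$ is even. So $x'_{w-2}\ge e^{\lambda/2}x_{w-2}$.

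Finish with a NOR gate of fan-in $F=\lceil e^{-\lambda/4}/x_{w-2}\rceil$, followed by one of fan-in $1$. Then
$$f(p)\le Fx_{w-2}\le2e^{-\lambda/4},\qquad 1-f(p')\le e^{-Fx'_{w-2}}\le\exp(-e^{\lambda/4})\le e^{-\lambda/4}.$$
Every fan-in is at most $\lambda e^{\lambda+1}+1\le e^{2\lambda}$. $\square$

### B.2 The lock

Fix an even $w\ge6$ and pairwise coprime positive integers $n_1,n_2,n_3$ with $n_2\ge2$. Throughout this appendix, $H$ is sufficiently large in terms of these. Put
$$J=n_1n_2n_3,\qquad\lambda=\frac{\ln H}{4w},\qquad M=\Big\lfloor\tfrac12(\lambda/2)^{w-3}\Big\rfloor,\qquad N=M^J.$$
A *key* is a vector $\kappa\in\{0,\dots,M-1\}^{\mathbb Z_J}$, so there are $N$ keys. For an index $t\in\mathbb Z_J$ and a bit $b$, define the bias
$$p_\kappa(t,b)=\frac{M+\kappa_t+b}{2Mn_2}\in\Big[\frac1{2n_2},\frac1{n_2}\Big].$$
By the Chinese remainder theorem, we identify $t$ with its residues $(i,j,l)$ modulo $(n_1,n_2,n_3)$.

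**Words.** The actions are the nine letters `(`, `)`, `[`, `]`, `x`, `y`, `#`, `;`, `!`, together with letters $\mathtt a_l$ for $l\in\mathbb Z_{n_3}$.

A *read* is a word $\mathtt{[}\,\mathtt x^i\,\mathtt a_l\,\mathtt y^j\,\mathtt{]}$ with $i,j\ge0$. Outside reads, `x` and `y` are padding. A *segment* is a balanced string of parentheses of depth at most $w$, with reads inserted only at depth $w$, followed by `#`. A *cycle* is any word without `;` or `!`, followed by `;`.

At the start of each cycle, the environment enters one of ten branches uniformly at random. Nine are deterministic auditors and one is the tester. A branch that rejects moves to a state *dead*.

**Auditors.** The first auditor checks that, apart from padding, the cycle is a nonempty sequence of segments. It needs $w+O(1)$ states. Let $c_x,c_y,c_\#$ count the letters `x`, `y`, `#` seen so far in the cycle. Each of the other eight auditors checks one of the following congruences, using one modular counter.

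| When | Congruences checked |
|---|---|
| At each `[` | $c_x\equiv0\pmod{n_1}$; $\ c_y\equiv0\pmod{n_2}$ |
| At each $\mathtt a_l$ | $c_x-c_\#\equiv0\pmod{n_1}$; $\ c_\#\equiv l\pmod{n_3}$ |
| At each `]` | $c_y-c_\#\equiv0\pmod{n_2}$ |
| At `;` | $c_\#\equiv0$ modulo each of $n_1,n_2,n_3$ |

Call a cycle *valid* if all nine auditors accept it. In a valid cycle, the number of segments is a positive multiple of $J$. If segments are numbered from $0$, every read in segment $t$ has residues $(i,j,l)$ equal to those of $t$.

**Tester.** The tester holds a secret bit $b$, initially uniform. The rest of its state is one of the following: a counter $z\in\{0,\dots,w+1\}$, a *row* in $\mathbb Z_{n_1}$, a *column* in $\mathbb Z_{n_2}$, or *miss*. It starts at $z=0$. Any move not listed below leaves the state unchanged.

- On `[`, it moves from $z=0$ to row $0$. On `x`, row $i$ becomes row $i+1$.
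- On $\mathtt a_l$, row $i$ becomes column $j$ with probability $p_\kappa((i,j,l),b)$, for each $j\in\mathbb Z_{n_2}$. With the remaining probability it becomes *miss*.
- On `y`, column $j$ becomes column $j-1$.
- On `]`, column $0$ becomes $z=1$. The other columns and *miss* become $z=0$.
- On `(`, a counter with $1\le z\le w$ increases by one.
- On `)`, $z=0$ becomes $z=1$, and a counter $z\ge1$ decreases by one.
- On `#`, it rejects unless it holds a counter $z=b$. In that case it draws a fresh uniform $b$ and resets $z=0$.
- On `;`, it accepts.

**Reward.** When a branch accepts at `;`, the environment moves to a state *goal* with probability $1/N$, and otherwise starts a new cycle. The states *goal* and *dead* are unaffected by every letter except `!`.

Fix $\alpha\in[0,1/4]$. The letter `!` leads to one of two final states, *win* and *end*. The probability of *win* is $1/2+\alpha$ from *goal*, and $1/2$ from every other non-final state. From both final states, every action leads to *end*. The state *win* emits an observation of reward $1$, and all other states emit blank.

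This defines a time-homogeneous, admissible, $1$-sparse model $\theta_\kappa$. It has $O(w+n_1+n_2+n_3)$ states and $9+n_3$ actions. For a word $u$ without `!`, let $G_\kappa(u)$ be the probability of being in *goal* after $u$.

### B.3 Ruling out partly correct keys

View a segment as a forest, with a NOR gate for each pair of parentheses and a leaf for each read. Its value is the OR of its roots. Let $f(p)$ be the probability that this value is $1$ when the leaves are independent $\mathrm{Ber}(p)$ bits.

**Lemma 5.** *In a valid cycle, the function $f$ of segment $t$ is nondecreasing. Given that it reaches this segment, the tester passes it with probability*
$$\tfrac12+\tfrac12\big(f(p_\kappa(t,1))-f(p_\kappa(t,0))\big).$$

*Proof.* Every leaf has even depth $w$, so the value is nondecreasing in each leaf. Hence $f$ is nondecreasing.

A read entered at $z=0$ ends at $z=1$ exactly when the sampled column equals the number of letters `y` in the read, modulo $n_2$. In a valid cycle this has probability $p_\kappa(t,b)$, independently of earlier reads given $b$. A read entered at $z\ge1$ changes nothing.

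By induction on height, a subtree entered at $z=0$ leaves $z$ equal to its value, and a subtree entered at $z\ge1$ leaves $z$ unchanged. In the first case, the children of a gate leave their OR in $z$, and `)` negates it. In the second, the two parentheses cancel, and the counter never needs to exceed $w+1$. So at `#` the counter holds the value of the forest. Averaging over $b$ gives the formula. $\square$

**Lemma 6.** *For every word $u$ without* `!`*, we have $\sum_\kappa G_\kappa(u)\le40$.*

*Proof.* Consider segment $t$ of a valid cycle. As $\kappa_t$ varies, the intervals $[p_\kappa(t,0),p_\kappa(t,1)]$ have disjoint interiors. The increments of $f$ over them sum to at most $1$. By Lemma 5, at most one value of $\kappa_t$ gives a passing probability above $3/4$.

The first $J$ segments cover all indices. So the tester accepts a valid cycle with probability above $3/4$ for at most one key, which we say the cycle *claims*. An invalid cycle claims no key, and some auditor rejects it. Each branch has probability $1/10$. Under any key that it does not claim, a cycle is therefore accepted with probability at most $39/40$.

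Let $s_j(\kappa)$ be the acceptance probability of the $j$th complete cycle of $u$. Then
$$G_\kappa(u)=\sum_j\frac1N\Big(1-\frac1N\Big)^{j-1}\prod_{i\le j}s_i(\kappa).$$
The pairs $(j,\kappa)$ in which cycle $j$ claims $\kappa$ contribute at most $\sum_jN^{-1}(1-1/N)^{j-1}\le1$ in total. For a fixed $\kappa$, the $i$th cycle that does not claim it contributes at most $N^{-1}(39/40)^i$. These contributions sum to at most $39/N$ for each of the $N$ keys. $\square$

**Lemma 7.** *For every key $\kappa$, there is a word $u$ of length at most $H/4-2$ with $G_\kappa(u)\ge3/4$.*

*Proof.* For every $t$,
$$\ln\frac{p_\kappa(t,1)}{p_\kappa(t,0)}\ge\frac1{2M}\ge(\lambda/2)^{3-w}.$$
Let segment $t$ spell out the tree that Lemma 4 gives for these two biases. Write each leaf as
$$\mathtt{[}\,\mathtt x^i\,\mathtt a_l\,\mathtt y^j\,\mathtt{]}\,\mathtt x^{n_1-i}\,\mathtt y^{n_2-j},$$
where $i,j,l$ are the least nonnegative residues of $t$. The segments $t=0,\dots,J-1$ form a valid cycle. By Lemmas 4 and 5, it is rejected with probability at most $2Je^{-\lambda/4}$.

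Let $u$ repeat this cycle $2N$ times. Then
$$G_\kappa(u)\ge1-e^{-2}-4NJe^{-\lambda/4}\ge3/4,$$
because $N$ is polylogarithmic in $H$ and $e^{-\lambda/4}=H^{-1/(16w)}$. Each tree has at most $e^{2\lambda w}=\sqrt H$ leaves. So $u$ has length $O(NJ(w+n_1+n_2)\sqrt H)=o(H)$. $\square$

### B.4 Putting the pieces together: Proof of Theorem 2

**Choosing the sizes.** Let $c_1$ be a small absolute constant. Let $w$, $n_1$ and $n_2$ be, respectively, the largest even number, power of $2$ and power of $3$ not exceeding $c_1S$.

If $A\ge18$, let $n_3$ be the largest power of $5$ not exceeding $\min\{A/2,c_1S\}$, so that $9+n_3\le A$. If $A<18$, let $n_3=1$ and encode each of the ten letters by four binary actions. Buffering the code in the non-final states multiplies the number of states by at most $15$, and the length of a word by $4$.

Spare actions and codes duplicate existing ones, and spare states are unreachable. For small $c_1$ and $S\ge S_0$, the lock fits in $S$ states. For large $H$ and a suitable absolute constant $c$,
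$$N\ge(\ln H)^{(w-4)J}\ge\max\{N_0,960\}.$$

**Values.** All observations are blank until `!` is played. A deterministic policy therefore determines the word $u$ that it plays before its first `!`, and its value is at most $1/2+\alpha G_\kappa(u)$. For a randomized policy we average $G_\kappa$, and Lemma 6 still holds.

The word of Lemma 7 followed by `!` is a policy in $\Pi$ in both settings. Its reward is observed within the horizon, and its value is at least $1/2+3\alpha/4$.

**Information.** Let $\mathbb P_\kappa$ be the law of a $T$-episode interaction with $\theta_\kappa$, including the learner's random choices. Let $\mathbb P_0$ be the law when $\alpha=0$, which does not depend on the key.

Episode $t$, with word $u_t$, reveals at most one bit, of bias $1/2+\alpha G_\kappa(u_t)$. The chain rule, Fact 2 and Lemma 6 give
$$\frac1N\sum_\kappa\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le\frac{4\alpha^2}N\sum_{t=1}^T\mathbb E_0\sum_\kappa G_\kappa(u_t)\le\frac{160\alpha^2T}N.$$
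Let $I_\kappa\in[0,1]$ be functions of the interaction with $\sum_\kappa I_\kappa\le C$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_\kappa\mathbb E_\kappa I_\kappa\le\frac CN+\sqrt{\frac{80\alpha^2T}N}. \tag{6}$$

**Part 1.** Take $\alpha=2\epsilon$, and let $I_\kappa$ indicate that the output is $\epsilon$-optimal for $\theta_\kappa$. This requires $G_\kappa\ge1/4$, so Lemma 6 allows $C=160$. If the learner succeeds with probability at least $2/3$ on every key, then (6) gives $\sqrt{320\epsilon^2T/N}\ge1/2$. Thus $T\ge N/(1280\epsilon^2)$.

**Part 2.** Take $\alpha=\frac1{20}\min\{1,\sqrt{N/T}\}$ and $I_\kappa=\frac1T\sum_tG_\kappa(u_t)$, so that $C=40$. The right side of (6) is at most $1/2$. For some key, the regret is therefore at least
$$\alpha T\Big(\frac34-\frac12\Big)=\frac1{80}\min\{T,\sqrt{NT}\}.\qquad\square$$

## Appendix C: Supplementary facts

**Fact 1** (exponential weights). Let $w_1$ be uniform on a finite set $\Pi'$, and let $w_{t+1}\propto w_te^{\beta g_t}$ with $|\beta g_t|\le1$. For every $\pi\in\Pi'$,
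$$\sum_tg_t(\pi)-\sum_t\langle w_t,g_t\rangle\le\frac{\ln|\Pi'|}\beta+\beta\sum_t\langle w_t,g_t^2\rangle.$$
Indeed, $\sum_t\ln\langle w_t,e^{\beta g_t}\rangle\ge\beta\sum_tg_t(\pi)-\ln|\Pi'|$ by telescoping, and $e^x\le1+x+x^2$ for $|x|\le1$.

**Fact 2.** For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\ln(1-4x^2)\le4x^2.$$

Finally, we show that the adversarial guarantee needs some restriction on memory or feedback.

**Proposition 2.** *Let $S=A=O=3$ and $T=\lfloor H^{1/3}\rfloor$. For every learner, there is a sequence of admissible models on which its regret against all history-dependent policies is at least $(1/2-o(1))T$ as $H\to\infty$.*

*Proof.* Draw independent uniform bits $b_1,\dots,b_T$. The states are *start*, *win* and *end*, and the actions are to wait, guess $0$ and guess $1$. In model $\theta_t$, the state *start* emits unrewarded $\mathrm{Ber}(t/T)$ bits and persists while the agent waits. Guessing $b_t$ leads to *win*, which pays $1$ and then moves to *end*. The other guess leads directly to the absorbing, unrewarded state *end*.

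The learner earns at most $1/2$ per episode in expectation, because $b_t$ is independent of everything it sees before guessing. Now consider the policy that collects $H-1$ bits, rounds their mean to the nearest $j/T$ with $1\le j\le T$, and guesses $b_j$. By Hoeffding's inequality, it fails in each episode with probability at most $2e^{-(H-1)/(2T^2)}=o(1)$. The claim therefore holds on average over the bits, and hence for some choice of them. $\square$
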